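# A SHARP WORST-CASE LAW FOR MINIMAX TRANSFER LEARNING OVER FINITE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic question in transfer learning is how much a source sample is worth when only a bound on the task distance is known. We answer it for the true sampling law, any sample space and any number of sources, when the target belongs to a known model of $N$ distributions. Suppose that task $j$ supplies $n_j$ samples and has a known distance bound $\delta_j$ on a suitable scale, and let $\rho^*$ solve $\sum_{j:\delta_j<\rho} n_j\,\mathrm{kl}(\delta_j\|\rho)=\log N$. The minimax squared Hellinger risk of every such model is at most $1-\sqrt{1-\rho^*}$. The hardest model attains this value up to a factor that tends to one as $N\to\infty$, uniformly in all other parameters. The same law holds for Hellinger, Kullback–Leibler (K-L) and $\chi^2$ task distances. Furthermore, we give an algorithm that approaches this value by linearly combining sequentially learned results, and we determine the worst-case error exponent over a range of model sizes. Finally, we show that under K-L risk, a source at bounded K-L distance gives no first-order worst-case gain unless it is extremely close or extremely large.

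## 1 INTRODUCTION

Transfer learning uses samples from source tasks to make up for a shortage of target samples. Since the relation between the tasks is rarely known, a natural approach is to assume only that their distributions are within a given distance, and to minimize the worst-case risk. This approach was proposed in *Robust Transfer Learning Based on Minimax Principle*, cited below as RTL. Its aim is an analytical solution that shows how sample sizes, task distance and model complexity determine the use of source data.

RTL obtains such a solution after three simplifications. The sampling law is replaced by a Gaussian surrogate. Continuous data are treated through a linear layer on fixed features. The K-L divergence is set aside as too hard to compute with. The problem then becomes the estimation of a bounded normal mean (Berry, 1990). General models under the true sampling law can be handled by robust estimation theory (Birgé, 2006; Baraud et al., 2017). However, that theory gives the risk only up to constant factors, so it determines neither the value of a source sample nor the distance at which this value vanishes.

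In this paper, we solve the problem without these simplifications, in the worst case over models of a given size. The model is any set of $N$ distributions, such as all networks of one architecture with finite-precision weights, and $\log N$ takes the place of the dimension. The solution is an additive law. At accuracy $\rho$, a sample at distance $\delta<\rho$ contributes $\mathrm{kl}(\delta\|\rho)$ nats, and learning requires $\log N$ nats in total. The main new tool is a sharp inequality among three distributions, which shows that the hardest transfer problem is to find one biased coin among $N$.

Our contributions are the following.

- For known distance bounds, we prove a finite-sample bound on the Hellinger risk of every model of size $N$. For the hardest model it is tight as $N\to\infty$, uniformly in the number of tasks, sample sizes and distances (Theorem 3.1). We also find the worst-case error exponent over a range of model sizes (Theorem 3.4).
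- We give an algorithm with closed-form combining coefficients. It also covers classification when the tasks share an unknown input distribution (Theorems 4.1 and 4.2). In contrast, RTL's square-root combination of separately learned results is, in the worst case, asymptotically no better than the best single task (Proposition 4.3).
- We show that the K-L version of the problem is degenerate over general models. Under the growth conditions of Theorem 3.5, ignoring the source is asymptotically minimax in the worst case.

The results are theoretical, and all proofs are given in the appendices.

## 2 PROBLEM FORMULATION

### 2.1 NOTATIONS AND DEFINITIONS

Logarithms are natural. Densities with respect to a dominating measure are written in lower case.

**Definition 2.1** (Hellinger Distance). *Let $A(P,Q)\triangleq\int\sqrt{pq}$. We write*

$$H^2(P,Q)\triangleq 1-A(P,Q),\qquad \Delta(P,Q)\triangleq 1-A(P,Q)^2 .$$

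*Thus $H^2=h(\Delta)$, where $h(\rho)\triangleq 1-\sqrt{1-\rho}$ is increasing and convex.*

**Definition 2.2** (Rényi Divergence). *Let $D_\gamma(P\|Q)\triangleq\frac1{\gamma-1}\log\int p^\gamma q^{1-\gamma}$. The order $\gamma=1$ is the K-L divergence $D(P\|Q)$, and $D_\infty(P\|Q)\triangleq\log\operatorname{ess\,sup}(p/q)$.*

The divergence $D_\gamma$ is nondecreasing in $\gamma$ and tends to $D$ as $\gamma\uparrow1$ (van Erven & Harremoës, 2014). We write $d_\gamma(\delta\|\rho)\triangleq D_\gamma(\mathrm{Ber}(\delta)\|\mathrm{Ber}(\rho))$ and $\mathrm{kl}\triangleq d_1$.

### 2.2 MINIMAX FORMULATION

The target distribution $P$ belongs to a known model $\mathcal P=\{P_1,\dots,P_N\}$, with $N\ge2$, on an arbitrary measurable space. For $j=0,\dots,k$, task $j$ supplies $n_j$ samples from an unknown distribution $Q_j$. All samples are independent, and $\sum_j n_j\ge1$. The $Q_j$ need not belong to the model. For a fixed order $\gamma\in[1/2,\infty]$ and known numbers $\delta_j\in[0,1)$, we assume that

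$$D_\gamma(P\|Q_j)\le\log\frac1{1-\delta_j},\qquad j=0,\dots,k. \tag{1}$$

Target samples correspond to $\delta_j=0$. The three distances discussed in RTL, with the source distribution as the $\chi^2$ reference, are all of this form:

| Assumption | $\gamma$ | $\delta$ |
|---|---|---|
| $H^2(P,Q)\le B$ | $1/2$ | $1-(1-B)^2$ |
| $D(P\Vert Q)\le B$ | $1$ | $1-e^{-B}$ |
| $\int (p-q)^2/q\le B$ | $2$ | $B/(1+B)$ |
| $p/q\le B$ | $\infty$ | $1-1/B$ |

**Formulation 1 (joint distributions):**

$$R_1(\mathcal P)\triangleq\inf_{\hat P}\ \sup_{P\in\mathcal P,\ (Q_j)\text{ satisfying (1)}}\mathbb E\left[H^2(P,\hat P)\right]. \tag{2}$$

The estimator may output any distribution, and the expectation is over the actual samples. Inputs and labels may both shift between tasks.

**Formulation 2 (classification with unknown inputs):** The input space $\mathcal X$ is arbitrary, the label set $\mathcal Y$ is finite, and the model consists of $N$ conditional distributions $P_i(y|x)$. All tasks share an unknown input distribution $P_X$. The estimator outputs a conditional distribution, and all distances are computed between the joint distributions formed with $P_X$. The risk $R_2(\mathcal P)$ is defined as in (2), with a further supremum over $P_X$.

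## 3 ANALYSES FOR GENERAL MODELS

For $\rho\in[0,1)$ and $\beta\in[1/2,1]$, define

$$C_\beta(\rho)\triangleq\sum_{j:\,\delta_j<\rho}n_j\,d_\beta(\delta_j\|\rho),\qquad C\triangleq C_1 .$$

The function $C$ is continuous and convex, vanishes at $0$, and tends to infinity as $\rho\uparrow1$. Hence there is a unique $\rho^*\in(0,1)$ with

$$\sum_{j:\,\delta_j<\rho^*}n_j\,\mathrm{kl}(\delta_j\|\rho^*)=\log N. \tag{3}$$

### 3.1 ANALYTICAL SOLUTION OF FORMULATION 1

**Theorem 3.1.** *Let $\epsilon_N\triangleq\min\{1,4(\log N)^{-1/4}\}$. For all $N\ge2$, all $\gamma\in[1/2,\infty]$ and all $k,(n_j),(\delta_j)$,*

$$h\big((1-\epsilon_N)\rho^*\big)\ \le\ \sup_{|\mathcal P|=N}R_1(\mathcal P)\ \le\ h(\rho^*), \tag{4}$$

*where the supremum also ranges over sample spaces. The ratio of the lower bound to the upper bound is at least $1-\sqrt{\epsilon_N}$.*

**Remark 3.2.** *For one target and one source, (3) reads*

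$$n_T\log\frac1{1-\rho^*}+n_S\,\mathrm{kl}(\delta\|\rho^*)\,\mathbb 1\{\delta<\rho^*\}=\log N .$$

*The source lowers $\rho^*$ exactly when $\delta<1-N^{-1/n_T}$, which is the accuracy guaranteed by the target samples alone. At accuracy $\rho>\delta$, one source sample replaces $\mathrm{kl}(\delta\|\rho)/\mathrm{kl}(0\|\rho)$ target samples. For small $\rho$ and $t=\delta/\rho$, this ratio approaches*

$$1-t+t\log t ,$$

*which is about $0.67$ at $t=0.1$ and $0.15$ at $t=0.5$. The order $\gamma$ does not appear in (4). Thus, in the worst case, a Hellinger bound is asymptotically as useful as the much stronger assumption of a bounded density ratio.*

The upper bound rests on the following inequality.

**Lemma 3.3** (Three-Point Inequality). *Let $P,Q,M$ be distributions on a finite set with $\Delta(P,Q)\le\Delta(P,M)<1$. For every $\beta\in[1/2,1]$,*

$$D_\beta(Q\|M)\ \ge\ d_\beta\big(\Delta(P,Q)\,\big\|\,\Delta(P,M)\big). \tag{5}$$

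*Equality holds for $P=\mathrm{Ber}(0)$, $Q=\mathrm{Ber}(\delta)$ and $M=\mathrm{Ber}(\rho)$.*

At $\beta=1/2$, this is the triangle inequality for the angle $\arccos A$. At $\beta=1$, it gives the least possible divergence between a source close to $P$ and a prediction far from $P$.

### 3.2 PROBABILITY OF A LARGE ERROR

Robustness to the random selection of the training set is measured by

$$F(\mathcal P,\rho)\triangleq\inf_{\hat P}\ \sup_{P\in\mathcal P,\ (Q_j)\text{ satisfying (1)}}\mathbb P\left[H^2(P,\hat P)>h(\rho)\right].$$

**Theorem 3.4.** *Fix $\rho\in(0,1)$ and $\beta\in[1/2,1)$, and let $s=(1-\beta)/\beta$.*

*(a) Every model of size $N$ satisfies $F(\mathcal P,\rho)\le\exp\left(-s\,[C_\beta(\rho)-\log N]\right)$.*

*(b) Fix $k$ and $(\delta_j)$, with $0<\delta_j<\rho$ for at least one $j$. For $j\in J\triangleq\{j:\delta_j<\rho\}$, let*

$$x_j\triangleq\frac{\delta_j^\beta\rho^{1-\beta}}{\delta_j^\beta\rho^{1-\beta}+(1-\delta_j)^\beta(1-\rho)^{1-\beta}} .$$

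*Suppose that $n\to\infty$, $n_j/n\to\nu_j\in(0,\infty)$ for every $j$, and $(\log N)/n\to\sum_{j\in J}\nu_j\,\mathrm{kl}(x_j\|\rho)$. Then the exponent in (a) is exact:*

$$-\frac1n\log\sup_{|\mathcal P|=N}F(\mathcal P,\rho)\ \longrightarrow\ \sum_{j\in J}\nu_j\,\mathrm{kl}(x_j\|\delta_j).$$

### 3.3 THE K-L RISK

Theorem 3.1 allows the K-L divergence as the task distance. We now use it as the risk as well. Consider $n_T$ target samples and $n_S$ samples from a source with $D(P\|Q)\le B$. Let $R_{\rm KL}(\mathcal P)$ be the minimax value of $\mathbb E[D(P\|\hat P)]$.

**Theorem 3.5.** *Suppose that $N\to\infty$, $n_T\to\infty$ and $n_TB/\log(2+n_S/n_T)\to\infty$. Then*

$$\sup_{|\mathcal P|\le N}R_{\rm KL}(\mathcal P)=(1+o(1))\,\frac{\log N}{n_T},$$

*and this value is attained by an estimator that ignores the source.*

For example, let $B$ be any fixed fraction of $(\log N)/n_T$. The source then gives no first-order gain whenever $n_S/n_T=N^{o(1)}$. Over general models, the obstacle to using K-L risk is therefore statistical as well as computational.

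## 4 CLASSIFICATION CASE AND ALGORITHM

### 4.1 FORMULATION 2 AND THE SEQUENTIAL ALGORITHM

The algorithm keeps a posterior over the model. A target sample receives the usual Bayes update. For a source sample, the candidate likelihoods are first moved toward each other so that they become as uninformative as possible, subject to a Hellinger penalty. The required constants are

$$\lambda(\delta,\rho)\triangleq2\sqrt{1-\delta}\,\log\frac{\rho(1-\delta)}{\delta(1-\rho)},\qquad \kappa(\delta,\rho)\triangleq\frac{2(\rho-\delta)}{\rho\sqrt{1-\rho}} . \tag{6}$$

We write $\lambda_j=\lambda(\delta_j,\rho)$ and $\kappa_j=\kappa(\delta_j,\rho)$.

---

**Algorithm 1** Sequential Minimax Transfer

1. **Input:** the model, the samples, the bounds $(\delta_j)$, and $\eta\in(0,1)$.
2. Solve $C(\rho)=\log\frac N{1-\eta}$, and discard the tasks with $\delta_j\ge\rho$.
3. Set $w_0\leftarrow\eta$ and $w_i\leftarrow(1-\eta)/N$ for $i\ge1$. Let $q_0$ be uniform on $\mathcal Y$.
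4. **For** each remaining sample $(x_t,y_t)$, in any fixed order, with $j$ its task:
   - For each input $x$, let $q_1(\cdot|x),\dots,q_N(\cdot|x)$ and $M_t(\cdot|x)$ be the distributions on $\mathcal Y$ that minimize
   $$\sum_{i=0}^Nw_i\,D(q_i\|M_t)+\lambda_j\sum_{i=1}^Nw_i\,H^2\big(P_i(\cdot|x),q_i\big). \tag{7}$$
   If $\delta_j=0$, fix $q_i=P_i(\cdot|x)$ for $i\ge1$ and omit the penalty.
   - Update $w_i\leftarrow w_i\,q_i(y_t|x_t)/M_t(y_t|x_t)$ for all $i\ge0$, and drop the indices of weight zero.
5. Let $\hat P^{(j)}$ be the average of $M_t$ over the samples of task $j$.
6. **Return** $\hat P=\sum_j\alpha_j\hat P^{(j)}$, where
$$\alpha_j=\frac{n_j(\rho-\delta_j)_+}{\sum_l n_l(\rho-\delta_l)_+}. \tag{8}$$

---

Problem (7) is convex and only needs to be solved at the training and test inputs. With the sources processed first, the algorithm pre-trains, fine-tunes, and linearly combines the learned results.

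**Theorem 4.1.** *In Formulation 2, let $P\in\mathcal P$. Let the conditional distributions $Q_j$ be arbitrary, except that $Q_j=P$ when $\delta_j=0$. With $K\triangleq\sum_{j:\delta_j<\rho}n_j\kappa_j$, Algorithm 1 satisfies*

$$\mathbb E\left[H^2(P,\hat P)\right]\le h(\rho)+\frac1K\sum_{j:\,0<\delta_j<\rho}n_j\lambda_j\left[H^2(P,Q_j)-h(\delta_j)\right]. \tag{9}$$

*In particular, its risk under (1) is at most $h(\rho)$, and $R_2(\mathcal P)\le h(\rho^*)$ for every model of size $N$.*

By (9), an underestimated positive distance bound costs only a term linear in the excess distance. When the risk is small, two labels already suffice to make the bound tight.

**Theorem 4.2.** *Let $|\mathcal Y|=2$ and $\gamma\in[1/2,2]$. If $N\to\infty$ and $\rho^*\to0$, then $\sup_{|\mathcal P|=N}R_2(\mathcal P)=(1-o(1))\,h(\rho^*)$.*

### 4.2 SEPARATELY LEARNED RESULTS

Algorithm 1 passes its posterior from one task to the next. The Hellinger estimator of RTL instead combines the square roots of distributions learned separately. Call an estimator *separate* if $\sqrt{\hat p}=\sum_jb_j\sqrt{\hat p_j}$, where the density $\hat p_j$ uses task $j$ only. The coefficients $b_j\ge0$ may depend on all the data, provided that $\hat p$ integrates to one.

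**Proposition 4.3.** *Let $r,\eta\in(0,1)$ satisfy $n_j\,\mathrm{kl}(\delta_j\|r)\le(1-\eta)\log N$ for every $j$ with $\delta_j<r$. In Formulation 1, there is a model of size $N$ on which every separate estimator has worst-case risk at least*

$$h(r)-\sqrt{\frac{10(k+1)}{(1-r)\eta^2\log N}} .$$

For fixed $k$ and $r$ and large $N$, separate estimators thus collect at most the largest term of the sum in (3), whereas Algorithm 1 collects the whole sum.

## 5 RELATED WORKS

### 5.1 MINIMAX TRANSFER LEARNING

Weighted combinations of source and target data are analyzed by Ben-David et al. (2010) through generalization bounds, and by Tong et al. (2021) with weights that depend on the true distributions. RTL finds exactly minimax weights for its Gaussian surrogate at small distances. Our theorems concern a different class of models and do not contain that formula. For Gaussian confidence intervals, Meng & Li (2026) derive a quadratic equation analogous to (3), with a similar rule for discarding sources. Chakraborty & Maity (2026) study the cost of unknown distances, which we do not address.

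### 5.2 ROBUST ESTIMATION OVER FINITE MODELS

Estimators based on robust tests (Birgé, 2006; Baraud et al., 2017) give bounds of the order of (4). In total variation, Bousquet et al. (2019; 2021) show that the best approximation factor requires outputs from outside the model.

The closest earlier work to our upper bounds is that of Appel & Kosoy (2025). Their online estimator lets hypotheses, each a convex set of distributions, bet against a common prediction. With probability $1-\varepsilon$, its cumulative squared Hellinger distance to the true set is at most $\log(2N/\varepsilon)$. Together with the triangle inequality, this credits a sample with $(\sqrt{h(\rho)}-\sqrt{h(\delta)})^2$ nats, which is at most half of $\mathrm{kl}(\delta\|\rho)$. We adopt their betting scheme, including the extra uniform hypothesis. The exact law comes from the K-L and Rényi updates, Lemma 3.3 and the matching lower bounds.

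### 5.3 INFORMATION-THEORETIC TOOLS

Least informative likelihoods go back to Blackwell et al. (1960) and Huber & Strassen (1973). Averaging Bayes predictions is due to Barron (1987); see also Yang & Barron (1999). Our Rényi update uses the mean of Augustin (1978), and Theorem 3.4 has the form of Gallager's (1965) coding exponent. The converse arguments follow Verdú & Han (1994) and Haroutunian (1968), and the construction for Theorem 3.5 uses Shamir's (1979) secret sharing. For a single task, (3) has the form of the Occam bound for classification error (Langford, 2005).

## 6 CONCLUSION

We have determined the worst-case minimax Hellinger risk of transfer learning over models of size $N$ with known distance bounds, up to a factor that tends to one with $N$. One equation gives the risk, the value of each sample and the combining coefficients. The upper bound holds for every model, while a particular model may be easier than the worst one. Algorithm 1 keeps one weight per candidate, so an efficient version for large structured models remains open.

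## REFERENCES

Anonymous (RTL). Robust transfer learning based on minimax principle. Manuscript.

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

U. Augustin. *Noisy Channels*. Habilitation thesis, Erlangen-Nürnberg, 1978.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

J. C. Berry. Minimax estimation of a bounded normal mean vector. *J. Multivariate Anal.*, 1990.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré*, 2006.

D. Blackwell, L. Breiman, and A. Thomasian. The capacities of certain channel classes under random coding. *Ann. Math. Statist.*, 1960.

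O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

O. Bousquet, M. Braverman, K. Efremenko, G. Kol, and S. Moran. Statistically near-optimal hypothesis selection. *FOCS*, 2021.

A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 1965.

E. Haroutunian. Bounds for the exponent of the probability of error for a semicontinuous memoryless channel. *Probl. Peredachi Inf.*, 1968.

P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1973.

J. Langford. Tutorial on practical prediction theory for classification. *JMLR*, 2005.

X. Meng and Y. Li. Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684, 2026.

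A. Shamir. How to share a secret. *Commun. ACM*, 1979.

X. Tong, X. Xu, S.-L. Huang, and L. Zheng. A mathematical framework for quantifying transferability in multi-source transfer learning. *NeurIPS*, 2021.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A THE THREE-POINT INEQUALITY

Let $\beta\in[1/2,1)$ and $\bar\beta=1-\beta$. Define

$$\Psi(x,y)\triangleq\beta x^2+\bar\beta y^2-|x|^{2\beta}|y|^{2\bar\beta},$$

which is nonnegative by the AM–GM inequality.

**Lemma A.1.** *Let $x,y,u\ge0$, $\xi=x-u$ and $\zeta=y-u$. For every $\ell\ge1$,*

$$\Psi(x,y)\ge\beta(1-\ell^{\bar\beta})\,\xi^2+\bar\beta(1-\ell^{-\beta})\,\zeta^2. \tag{10}$$

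*Proof.* If $|\xi|\ge|\zeta|$, the right side is at most $(1-\beta\ell^{\bar\beta}-\bar\beta\ell^{-\beta})\xi^2$, which is nonpositive by AM–GM.

Now let $|\xi|<|\zeta|$. By AM–GM, the right side of (10) is at most $\Psi(\xi,\zeta)$, so it suffices to prove $\Psi(x,y)\ge\Psi(\xi,\zeta)$.

Let $\phi(v)=\Psi(v,1)$ for $v>0$. Then $\phi(1)=\phi'(1)=0$, and $\phi''(v)=2\beta-2\beta(2\beta-1)v^{2\beta-2}$ is nondecreasing. Therefore

$$\chi(v)\triangleq\frac{\phi(v)}{(v-1)^2}=\int_0^1(1-t)\,\phi''\big(1+t(v-1)\big)\,dt$$

is nondecreasing, with limits $\chi(0)=\bar\beta$ and $\chi(\infty)=\beta$. By homogeneity,

$$\Psi(x,y)=(\xi-\zeta)^2\,\chi(x/y),\qquad\Psi(\xi,\zeta)=(|\zeta|-|\xi|)^2\,\chi(|\xi|/|\zeta|).$$

Since $|\xi-\zeta|\ge|\zeta|-|\xi|$, the claim holds whenever $x/y\ge|\xi|/|\zeta|$. There are three cases.

- If $\zeta<0$, then $x>y$, so $x/y>1>|\xi|/|\zeta|$.
- If $0\le\xi<\zeta$, then $x/y=(u+\xi)/(u+\zeta)\ge\xi/\zeta$.
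- If $\xi<0<\zeta$, then $\Psi(x,y)\ge\bar\beta\zeta^2\ge\Psi(\xi,\zeta)$, because $\beta\xi^2\le|\xi|^{2\beta}|\zeta|^{2\bar\beta}$. $\square$

*Proof of Lemma 3.3.* Let $\delta=\Delta(P,Q)$ and $\rho=\Delta(P,M)$. Apply (10) at each point with

$$u=\sqrt p,\qquad x=\sqrt{q/(1-\delta)},\qquad y=\sqrt{m/(1-\rho)} .$$

Since $\langle u,x\rangle=\langle u,y\rangle=1$, we have

$$\|\xi\|^2=\|x\|^2-1=\frac\delta{1-\delta},\qquad\|\zeta\|^2=\|y\|^2-1=\frac\rho{1-\rho}.$$

Summing (10) over the points gives

$$\sum x^{2\beta}y^{2\bar\beta}\le1+\beta\ell^{\bar\beta}\|\xi\|^2+\bar\beta\ell^{-\beta}\|\zeta\|^2 .$$

Take $\ell=\|\zeta\|^2/\|\xi\|^2\ge1$, or let $\ell\to\infty$ if $\delta=0$. The right side becomes $1+\|\xi\|^{2\beta}\|\zeta\|^{2\bar\beta}$. Multiplying by $(1-\delta)^\beta(1-\rho)^{\bar\beta}$ yields

$$\sum q^\beta m^{\bar\beta}\le(1-\delta)^\beta(1-\rho)^{\bar\beta}+\delta^\beta\rho^{\bar\beta},$$

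which is (5). The case $\beta=1$ follows by letting $\beta\uparrow1$. The equality case follows from $\Delta(\mathrm{Ber}(0),\mathrm{Ber}(\delta))=\delta$. $\square$

We also need a linear form of the inequality.

**Lemma A.2.** *Let $0<\delta<\rho<1$, and let $\lambda,\kappa$ be as in (6). All distributions $P,Q,M$ on a finite set satisfy*

$$D(Q\|M)+\lambda\left[H^2(P,Q)-h(\delta)\right]\ge\mathrm{kl}(\delta\|\rho)+\kappa\left[H^2(P,M)-h(\rho)\right]. \tag{11}$$

*For $\delta=0$ and $Q=P$, the same holds without the $\lambda$ term.*

*Proof.* We may assume that $D(Q\|M)<\infty$. On a disjoint union of the two alphabets, mix the triple $(\mathrm{Ber}(0),\mathrm{Ber}(\delta),\mathrm{Ber}(\rho))$ with weight $1-\varepsilon$ and the triple $(P,Q,M)$ with weight $\varepsilon$. The K-L divergence and the squared Hellinger distances of the mixed triple are affine in $\varepsilon$.

Lemma 3.3 with $\beta=1$ applies for small $\varepsilon$, and it is an equality at $\varepsilon=0$. The map $(a,b)\mapsto\mathrm{kl}(h^{-1}(a)\|h^{-1}(b))$ has partial derivatives $-\lambda$ and $\kappa$ at $(h(\delta),h(\rho))$. Comparing right derivatives at $\varepsilon=0$ gives (11). If $\delta=0$ and $Q=P$, the first argument stays at zero, and only the derivative in $b$ is needed. $\square$

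## B PROOF OF THE UPPER BOUNDS

By monotonicity in $\gamma$, assumption (1) implies $\Delta(P,Q_j)\le\delta_j$, that is, $H^2(P,Q_j)\le h(\delta_j)$.

### B.1 THEOREM 4.1

First, consider (7) at one input $x$. For fixed $(q_i)$, the best $M$ is $\sum_{i\ge0}w_iq_i$. Hence the update keeps $w$ a probability vector with $w_0>0$, and $M$ is strictly positive.

The objective is lower semicontinuous and jointly convex. Its $i=0$ term is strictly convex in $M$, and for fixed $M$ it is strictly convex in each $q_i$. The minimizer therefore exists, is unique, and depends measurably on $x$ and $w$.

Let $i$ be the true index. Write $p=P_i(\cdot|x)$, $q=q_i(\cdot|x)$ and $\lambda=\lambda_j$, and suppose that $\delta_j>0$. The function $t\log t$ has slope $-\infty$ at zero, so $q$ is strictly positive. The Lagrange condition is

$$\log\frac{q(y)}{M(y)}=\frac\lambda2\sqrt{\frac{p(y)}{q(y)}}+c,\qquad c=D(q\|M)-\frac\lambda2A(p,q), \tag{12}$$

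where $c$ is found by averaging under $q$. Any distribution $Q$ on $\mathcal Y$ satisfies $Q\sqrt{p/q}\ge2\sqrt{pQ}-\sqrt{pq}$ pointwise. Averaging (12) under $Q$ and then using Lemma A.2, we obtain

$$\begin{aligned}\sum_yQ(y)\log\frac{q(y)}{M(y)}&\ge D(q\|M)+\lambda\left[H^2(p,q)-H^2(p,Q)\right]\\&\ge\mathrm{kl}(\delta_j\|\rho)+\kappa_j\left[H^2(p,M)-h(\rho)\right]-\lambda_j\left[H^2(p,Q)-h(\delta_j)\right].\end{aligned} \tag{13}$$

If $\delta_j=0$, then $Q=q=p$, and Lemma A.2 gives the last line without its $\lambda_j$ term.

Next, condition on the earlier samples, take $Q=Q_j(\cdot|x)$, and average (13) over $x\sim P_X$. The left side becomes the expected increment of $\log w_i$. Each squared Hellinger distance becomes the one between the corresponding joint distributions.

The weight $w_i$ stays positive almost surely. The increments have integrable negative parts: they are at least $-\lambda_j/2$ by (12), and for $\delta_j=0$ the negative part has mean at most $1$. Since $w_i\le1$, they sum to at most $\log\frac N{1-\eta}=C(\rho)$. Summing over the samples and cancelling $C(\rho)$ gives

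$$\sum_t\kappa_{j(t)}\left(\mathbb E\,H^2(P,M_t)-h(\rho)\right)\le\sum_{j:\,0<\delta_j<\rho}n_j\lambda_j\left[H^2(P,Q_j)-h(\delta_j)\right],$$

where $j(t)$ is the task of sample $t$.

By (6) and (8), $\hat P=K^{-1}\sum_t\kappa_{j(t)}M_t$. Convexity of $H^2(P,\cdot)$ now gives (9). Under (1), the sum in (9) is nonpositive, and $\rho\to\rho^*$ as $\eta\to0$. $\square$

### B.2 THE UPPER BOUND OF THEOREM 3.1

On a finite sample space, apply Theorem 4.1 with $\mathcal X$ a single point and $\mathcal Y$ the sample space.

On a general space, let $\mu=N^{-1}\sum_iP_i$, so that the densities $p_i=dP_i/d\mu$ are bounded. Choose a finite partition into cells of positive $\mu$-measure on each of which every $\sqrt{p_i}$ varies by at most $\varepsilon$, up to null sets. Replacing each sample by its cell cannot increase $\Delta(P,Q_j)$.

Lift a distribution on cells back to the space by spreading its mass within each cell according to $\mu$. This lift preserves $H$, and it maps the quantized $P_i$ to within Hellinger distance $\varepsilon$ of $P_i$. The error $H(P,\hat P)$ therefore exceeds the error on the cells by at most $\varepsilon$. Let $\varepsilon\to0$. $\square$

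### B.3 THEOREM 3.4(a)

By the quantization in B.2 and the continuity of $C_\beta$, it suffices to treat a finite sample space. We may assume that $C_\beta(\rho)>0$.

Initialize $w$ and $q_0$ as in Algorithm 1. For a sample from task $j$, choose a distribution $m$, and distributions $q_i$ in the convex sets $\{Q:\Delta(P_i,Q)\le\delta_j\}$ for $i\ge1$, to maximize

$$\sum_{i\ge0}w_i\log a_i,\qquad a_i\triangleq\sum_zq_i(z)^\beta m(z)^{\bar\beta}.$$

Indices of weight zero are dropped. A maximizer exists by compactness.

It has $m>0$, since moving mass $\varepsilon$ to a zero of $m$ gains order $\varepsilon^{\bar\beta}$ in the term $i=0$ and loses $O(\varepsilon)$. If $\delta_j>0$, each constraint set contains a strictly positive distribution, and the same argument gives $q_i>0$.

Let $T_i=(q_i/m)^\beta/a_i$. Stationarity in $m$ shows that $\sum_iw_iT_i(z)$ is constant in $z$, and averaging under $m$ shows that the constant is $1$. We may therefore update $w_i\leftarrow w_iT_i(z_t)$ on observing $z_t$.

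For the true index $i$, optimality of $q_i$ gives $\mathbb E_{Q_j}[(m/q_i)^{\bar\beta}]\le a_i$. This also holds when $\delta_j=0$, since then $Q_j=q_i$. As $\beta s=\bar\beta$,

$$\mathbb E_{Q_j}\left[T_i^{-s}\right]\le a_i^{1+s}=\exp\left(-sD_\beta(q_i\|m)\right).$$

Let $S$ be the running sum of $D_\beta(q_i\|m)$ over the samples. Then $w_i^{-s}e^{sS}$ is a supermartingale. Since $w_i\le1$, the final sum satisfies

$$\mathbb E\,e^{sS}\le\left(\frac N{1-\eta}\right)^s. \tag{14}$$

Define $\psi_j(b)=d_\beta(\delta_j\|1-b^2)$ for $0<b\le\sqrt{1-\delta_j}$, and $\psi_j(b)=0$ for larger $b$. Because $2\bar\beta\le1$, the function $\delta_j^\beta(1-b^2)^{\bar\beta}+(1-\delta_j)^\beta b^{2\bar\beta}$ is concave in $b$. Hence $\psi_j$ is convex and nonincreasing. Lemma 3.3 and the monotonicity of $d_\beta(\cdot\|\rho')$ on $[0,\rho']$ give

$$S\ge\sum_t\psi_{j(t)}\big(A(P,m_t)\big),$$

where $m_t$ is the distribution chosen for sample $t$.

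Let $c_t=-\psi_{j(t)}'(\sqrt{1-\rho})\ge0$ and $c=\sum_tc_t$, which is positive since $C_\beta(\rho)>0$. Output $\hat P=c^{-1}\sum_tc_tm_t$. The tangent-line bounds for $\psi_j$ and the concavity of $A(P,\cdot)$ yield

$$S\ge C_\beta(\rho)+c\left[H^2(P,\hat P)-h(\rho)\right].$$

Thus a large error forces $S\ge C_\beta(\rho)$. Apply Markov's inequality with (14), and let $\eta\to0$. $\square$

## C PROOF OF THE LOWER BOUNDS

Write $L=\log N$, and let the true index $I$ be uniform on $\{1,\dots,N\}$. Square roots of densities are unit vectors in $L^2$, and $A$ is their inner product.

**Lemma C.1.** *(a) Suppose that $\sqrt{p_i}=\sqrt{1-r}\,e_0+\sqrt r\,e_i$, where $e_0,\dots,e_N$ are orthonormal. Every distribution $\hat P$ determines a probability vector $(v_1,\dots,v_N)$ such that*

$$\langle\sqrt{\hat p},e_i\rangle^2\le v_i,\qquad\Delta(P_i,\hat P)\ge r(1-v_i).$$

*Consequently, every estimator satisfies $\mathbb E\,H^2(P_I,\hat P)\ge h\big(r(1-\mathbb Ev_I)\big)$.*

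*(b) Let $\eta\in(0,1)$, and let $\iota_i$ be the log-likelihood ratio of the data under index $i$ against a fixed reference law. Suppose that under index $i$ it has mean at most $(1-\eta)L$ and variance at most $VL$. Then every data-dependent probability vector satisfies $\mathbb Ev_I\le(4V+2)/(\eta^2L)$.*

*Proof.* (a) Let $c_i=\langle\sqrt{\hat p},e_i\rangle$ and $\sigma^2=\sum_{i\ge1}c_i^2$, so that $c_0^2+\sigma^2\le1$. Let $v_i=c_i^2/\sigma^2$, or $1/N$ if $\sigma=0$. By Cauchy–Schwarz,

$$A(P_i,\hat P)\le\sqrt{1-r}\,|c_0|+\sqrt{rv_i}\,\sigma\le\sqrt{1-r+rv_i}.$$

The last claim follows from the convexity of $h$.

(b) Let $T=(1-\eta/2)L$. By Chebyshev's inequality, $\mathbb P[\iota_I>T]\le4V/(\eta^2L)$. Changing to the reference law and using $\sum_iv_i=1$,

$$\mathbb E\left[v_I\mathbb 1\{\iota_I\le T\}\right]\le\frac{e^T}N=e^{-\eta L/2}\le\frac2{\eta^2L}.\qquad\square$$

### C.1 THE COIN MODEL

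Fix $r\in(0,1)$, and let $M=\mathrm{Ber}(r)^{\otimes N}$ on $\{0,1\}^N$. For $x\in[0,r]$, let $M_{i,x}$ be the same product with coordinate $i$ changed to $\mathrm{Ber}(x)$. We call $x$ the bias.

The model is $P_i=M_{i,0}$. Under index $i$, task $j$ has bias $\min\{\delta_j,r\}$. Then $dP_i/dQ_j\le1/(1-\delta_j)$, so (1) holds for every $\gamma$. In $L^2(M)$,

$$\sqrt{p_i}=\frac{1-z_i}{\sqrt{1-r}}=\sqrt{1-r}+\sqrt r\,\frac{r-z_i}{\sqrt{r(1-r)}},$$

so Lemma C.1(a) applies.

The log-likelihood ratio against $M$ of one sample from $M_{i,x}$ has mean $\mathrm{kl}(x\|r)$. Its variance is zero if $x=0$. Otherwise it is $x(1-x)\theta^2$, where $\theta=\operatorname{logit}r-\operatorname{logit}x$. Define $x_t\in[x,r]$ by $\operatorname{logit}x_t=\operatorname{logit}x+t\theta$. Taylor's formula gives

$$\mathrm{kl}(x\|r)=\theta^2\int_0^1(1-t)\,x_t(1-x_t)\,dt\ge\tfrac12\theta^2x(1-r).$$

The variance is therefore at most $2\,\mathrm{kl}(x\|r)/(1-r)$. By Lemma C.1(b), if $v$ is computed from samples whose values $\mathrm{kl}(x\|r)$ sum to at most $(1-\eta)L$, then

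$$\mathbb Ev_I\le\frac{10}{(1-r)\eta^2L}. \tag{15}$$

### C.2 THE LOWER BOUND OF THEOREM 3.1

We may assume that $4L^{-1/4}<1$. Take $\eta=2L^{-1/4}$ and $r=(1-\eta)\rho^*$. Since $C$ is convex and $C(0)=0$, we have $C(r)\le(1-\eta)L$. Also $1-r\ge\eta$, so (15) gives

$$\mathbb Ev_I\le\frac{10}{\eta^3L}=\tfrac54L^{-1/4}.$$

Hence $r(1-\mathbb Ev_I)\ge(1-\epsilon_N)\rho^*$, and Lemma C.1(a) proves the lower bound.

For the ratio, write $h(\rho)=\rho/(1+\sqrt{1-\rho})$. Since $\sqrt{1-(1-\epsilon)\rho}\le\sqrt{1-\rho}+\sqrt\epsilon$,

$$\frac{h((1-\epsilon)\rho)}{h(\rho)}\ge\frac{1-\epsilon}{1+\sqrt\epsilon}=1-\sqrt\epsilon.\qquad\square$$

### C.3 THEOREM 3.4(b)

Substituting the definition of $x_j$ gives

$$s\,d_\beta(\delta_j\|\rho)=\mathrm{kl}(x_j\|\delta_j)+s\,\mathrm{kl}(x_j\|\rho).$$

Part (a) therefore achieves the stated exponent.

For the converse, pick a task with $0<\delta_j<\rho$ and increase its $x_j$ slightly to some $x_j'<\rho$. Keep $x_j'=x_j$ for the other $j\in J$. Then $\sum_{j\in J}\nu_j\,\mathrm{kl}(x_j'\|\rho)<\lim L/n$.

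For $j\notin J$, let $x_j'=\min\{\delta_j,r\}$. Choose $r>\rho$ close enough to $\rho$ that $\sum_j\nu_j\,\mathrm{kl}(x_j'\|r)<\lim L/n$, where the sum is now over all tasks.

In the coin model with parameter $r$, let $\mathbb P$ be the law of $I$ and the data. Let $\mathbb P'$ be the same law with biases $x_j'$. For any estimator, let $E=\{\Delta(P_I,\hat P)>\rho\}$. Lemma C.1(a) and (15) give $\mathbb P'(E)\to1$, uniformly over estimators. By data processing,

$$\mathbb P'(E)\log\frac1{\mathbb P(E)}-\log2\le D(\mathbb P'\|\mathbb P)=\sum_{j\in J}n_j\,\mathrm{kl}(x_j'\|\delta_j).$$

Divide by $n$, let $n\to\infty$, and then let the perturbation tend to zero. $\square$

### C.4 THEOREM 4.2

Set

$$\eta=L^{-1/4},\qquad r_1=(1-\eta)\rho^*,\qquad\mu=\sqrt{\rho^*},\qquad c=r_1/\mu,\qquad\omega=(1-\mu)c .$$

Let the input be $x=(z_1,\dots,z_N)\sim\mathrm{Ber}(\omega)^{\otimes N}$. Under index $i$, define

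$$P_i(1|x)=\mu(1-z_i),\qquad Q_j(1|x)=\mu(1-z_i)+y_jz_i,\qquad y_j=\min\{\delta_j,r_1\}/c\le\mu .$$

The $\chi^2$-distance is $\omega y_j/(1-y_j)\le cy_j\le\delta_j$, so (1) holds for $\gamma\le2$.

As the reference law, let the label be $\mathrm{Ber}(\mu)$ and independent of the input. Using $\mathrm{kl}(a\|b)=\int_a^b\frac{t-a}{t(1-t)}dt$, the mean log-likelihood ratio of a sample from task $j$ is

$$\omega\,\mathrm{kl}(y_j\|\mu)\le c\int_{y_j}^\mu\frac{t-y_j}t\,dt=\int_{cy_j}^{r_1}\frac{t-cy_j}t\,dt\le\mathrm{kl}(cy_j\|r_1).$$

The total mean is thus at most $C(r_1)\le(1-\eta)L$. By the variance bound in C.1 and $\mathrm{kl}(y_j\|\mu)\le\mu/(1-\mu)$, the second moment for each sample is at most $3/(1-\mu)$ times its mean. Lemma C.1(b) gives $\mathbb Ev_I\to0$.

Let $u_0=(\sqrt{1-\mu},\sqrt\mu)$ and $u_1=(1,0)$. In $L^2(P_X;\mathbb R^2)$,

$$\sqrt{P_i(\cdot|x)}=\big[(1-\omega)u_0+\omega u_1\big]+(z_i-\omega)(u_1-u_0).$$

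The constant term and the $N$ centered terms are mutually orthogonal. Lemma C.1(a) therefore applies with

$$r=2\omega(1-\omega)h(\mu)\ge(1-\omega)(1-\mu)r_1=(1-o(1))\rho^*.$$

This gives the lower bound, and Theorem 4.1 gives the upper bound. $\square$

### C.5 PROPOSITION 4.3

Use the coin model with parameter $r$, and let $v^{(j)}$ be the vector that Lemma C.1(a) assigns to $\hat p_j$. The functions $\sqrt{\hat p_j}$ are nonnegative unit vectors, so $\sum_jb_j^2\le1$. By Cauchy–Schwarz,

$$A(P_I,\hat P)\le\sqrt{1-r}+\sum_jb_j\left|\langle\sqrt{\hat p_j},e_I\rangle\right|\le\sqrt{1-r}+\Big(\sum_jv_I^{(j)}\Big)^{1/2}.$$

Each $v^{(j)}$ uses task $j$ only, so it satisfies (15). Taking expectations and applying Jensen's inequality completes the proof. $\square$

## D PROOF OF THEOREM 3.5

For the upper bound, let $M_t$ be the Bayes predictive distribution after $t$ target samples under the uniform prior. The chain rule gives $\sum_{t=0}^{n_T}\mathbb E\,D(P\|M_t)\le\log N$. By convexity, the average of the $M_t$ has risk at most $(\log N)/(n_T+1)$ (Barron, 1987).

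For the lower bound, fix $\eta\in(0,1/2)$ and let $\tau=\lceil\eta^{-3}\rceil$. Let $G$ be the largest power of two with $G^\tau\le N$. Then $G\to\infty$ and $\tau\log G\ge\log N-\tau\log2$.

For each polynomial $f$ of degree less than $\tau$ over the field $\mathbb F_G$, let $U_f$ be uniform on the graph $\{(x,f(x))\}$. Let $U_\bot$ be the point mass at an extra symbol $\bot$. Define

$$P_f=(1-\mu)U_\bot+\mu U_f,\qquad Q_f=(1-\nu)U_\bot+\nu U_f,$$

where $\mu=(1-2\eta)\tau/n_T$ and $\nu=\min\{\mu,\eta\tau/n_S\}$. By the growth assumptions, eventually $\mu<1$ and

$$D(P_f\|Q_f)=\mathrm{kl}(\mu\|\nu)\le\mu\log\frac\mu\nu\le\frac\tau{n_T}\log\frac{2+n_S/n_T}\eta\le B .$$

Draw $f$ uniformly. The number of samples different from $\bot$ has mean at most $(1-\eta)\tau$ and variance at most $\tau$. By Chebyshev's inequality, it is less than $\tau$ with probability at least $1-\eta$.

On this event, the posterior law of $f(x)$ is uniform on $\mathbb F_G$ at every unobserved $x$, because any $\tau$ values of $f$ are independent and uniform. The Bayes estimator under K-L risk is the posterior mean of $P_f$. Its posterior risk is $\mu$ times the average over $x$ of the posterior entropy of $f(x)$. Hence

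$$R_{\rm KL}(\mathcal P)\ge(1-\eta)\,\mu\left(1-\frac\tau G\right)\log G\ge(1-3\eta-o(1))\,\frac{\log N}{n_T}.$$

Letting $\eta\to0$ completes the proof. $\square$
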